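# Inferring Mealy Machines: A Proof from One Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Shahbaz and Groz infers a Mealy machine by turning suffixes of counterexamples into columns of an observation table. Its correctness rests on the theorem that each new conjecture agrees with the table and has more states than the previous one. The known proofs treat these two claims by separate arguments. In this paper, we obtain both from one short lemma, proved by choosing a shortest error. The lemma also yields the minimality of the conjecture, and the query bound follows. No earlier result is assumed.

## 1 Introduction

Automata learning provides models for systems whose behavior can be observed but whose design is unavailable. Many learners descend from Angluin's algorithm $L^*$ [1], which records experiments in a table, draws a conjecture from it, and revises the conjecture when given a counterexample. For systems with inputs and outputs, the conjectures are usually Mealy machines [2].

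Shahbaz and Groz [3] proposed the variant $L_M^+$. It removes from a counterexample a prefix that is already a row of the table, and adds the suffixes of the remainder as columns. Their main result, Theorem 2 of [3], says that the table stays prefix-closed and suffix-closed, that the next conjecture agrees with it, and that this conjecture has at least one more state.

We give a simpler proof of that theorem. It rests on one fact: *if a row followed by a string $v$ is a counterexample, then a suffix of $v$ separates two equivalent rows*. Applied to the old table, this gives the new state. Applied to the new table, it gives agreement, because a column never separates equivalent rows.

Section 2 recalls the known proofs, and Section 3 relates ours to them. Section 4 defines the table and the algorithm. Section 5 contains the proof, the complexity and an example. Section 6 compares the arguments, and Section 7 closes with some remarks.

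## 2 Overview of the Known Proofs

Angluin [1] analyzes a table in three steps, which Niese [2] adapted to Mealy machines. An induction on rows shows that each row leads the conjecture to the state it names (*reachability*). An induction on columns then shows that the conjecture reproduces the table (*agreement*). Finally, an isomorphism is constructed to show that an inequivalent machine reproducing the table has more states (*minimality*). The growth of the conjectures is deduced from minimality. The recent Lean formalization of Mascherbauer and Aichernig [4] also takes this route.

The idea of adding all suffixes of a counterexample is due to Maler and Pnueli [5]. For that method, minimality can be avoided. One shows that the conjecture is unchanged if no state is added, so that agreement with the enlarged table contradicts the counterexample. Arguments of this kind appear in [6] and [7].

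Rivest and Schapire [8] argue differently. They replace longer and longer prefixes of the counterexample by access strings of the conjecture, and locate a position where the answer changes. The remaining suffix separates two equivalent rows. We refer to Steffen et al. [9] for the Mealy version and to Isberner and Steffen [10] for an abstract treatment. This gives a new state, while agreement is left to Angluin's two inductions.

## 3 From Separate Arguments to One Lemma

Our ingredients have clear antecedents. For the empty row, the conclusion of our lemma is the observation of Rivest and Schapire. The one calculation in its proof unfolds a transition, as Angluin's induction on columns does. Short suffixes have also been used to save queries: Irfan et al. [11] add suffixes by increasing length until the table is no longer closed, and Zetzsche et al. [12] select a shortest suffix that witnesses a mismatch.

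Our contribution is to prove the separation statement for an arbitrary row, directly from the definitions, and to derive everything else from it. Agreement and minimality, which usually precede the analysis of counterexamples, become its consequences.

## 4 Inferring Mealy Machines

We fix finite non-empty sets $I$ of inputs and $O$ of outputs. The empty string is $\epsilon$.

**Definition 1.** *A Mealy machine consists of a finite set $Q$ of states, an initial state $q_0\in Q$, and functions $\delta:Q\times I\to Q$ and $\lambda:Q\times I\to O$.*

The functions extend to strings by $\delta(q,\epsilon)=q$, $\lambda(q,\epsilon)=\epsilon$ and

$$\delta(q,iw)=\delta(\delta(q,i),w),\qquad \lambda(q,iw)=\lambda(q,i)\cdot\lambda(\delta(q,i),w).$$

Two machines are *equivalent* if, from their initial states, they give the same output on every input string.

Let $\mathcal M$ be the unknown machine and $n$ its number of states. We do not need $\mathcal M$ to be minimal. For $u,w\in I^*$, we write

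$$T(u,w)=\lambda_{\mathcal M}(\delta_{\mathcal M}(q_{0\mathcal M},u),w)$$

for the output of $\mathcal M$ on $w$ after it has read $u$. One *output query*, on the string $uw$, reveals this value. By definition, $T(u,iw)=T(u,i)\cdot T(ui,w)$. We say that $w$ *separates* $u$ and $u'$ if $T(u,w)\ne T(u',w)$. In that case $u$ and $u'$ lead to different states of $\mathcal M$.

### 4.1 Observation Table

An *observation table* $(S,E)$ is given by two finite sets. The set $S\subseteq I^*$ contains $\epsilon$ and is prefix-closed. The set $E\subseteq I^+$ contains $I$ and is suffix-closed, meaning that it contains the non-empty suffixes of its members.

The *rows* are the strings of $S\cup S\cdot I$, the *columns* are the strings of $E$, and the entry in row $r$ and column $e$ is $T(r,e)$. Every proper prefix of a row belongs to $S$.

Two rows are *equivalent* if no column separates them, and $[r]$ denotes the class of the row $r$. There are at most $n$ classes, since inequivalent rows lead to different states of $\mathcal M$. The table is *closed* if every class meets $S$. It is *consistent* if $[s]=[s']$ implies $[si]=[s'i]$ for all $s,s'\in S$ and $i\in I$.

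**Definition 2.** *The conjecture $H$ of a closed and consistent table has the classes of rows as states and $[\epsilon]$ as initial state. For $s\in S$ and $i\in I$,*

$$\delta_H([s],i)=[si],\qquad \lambda_H([s],i)=T(s,i).$$

By closedness these equations cover every state. By consistency and $I\subseteq E$, they do not depend on the choice of $s$ in its class.

A *counterexample* for $H$ is a string $\nu$ with $\lambda_H([\epsilon],\nu)\neq T(\epsilon,\nu)$. A machine *agrees* with the table if $\lambda(\delta(q_0,r),e)=T(r,e)$ for every row $r$ and column $e$. In [3], this is called being consistent with the function $T$.

**Theorem 1.** *The conjecture of a closed and consistent table agrees with the table. Every machine that agrees with the table and is not equivalent to the conjecture has more states than the conjecture.*

This is the result of Angluin and Niese on which [3] relies. We do not assume it. Its two parts are proved in Sections 5.3 and 5.4.

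### 4.2 The Algorithm $L_M^+$

To *complete* a table, apply the following operations while possible, filling new entries by output queries.

1. If a row $t$ is equivalent to no member of $S$, add $t$ to $S$.
2. If $s,s'\in S$ are equivalent and a column $e$ separates $si$ and $s'i$ for some $i\in I$, add $ie$ to $E$.

The first operation keeps $S$ prefix-closed, since $t\in S\cdot I$. The second keeps $E$ suffix-closed, since $e\in E$, and its new column separates $s$ and $s'$. Each operation increases the number of classes that meet $S$, which is at most $n$. Completion therefore ends with a closed and consistent observation table containing all the former rows and columns.

The algorithm $L_M^+$ completes the table $(\{\epsilon\},I)$ and submits the conjecture to an oracle, which accepts it if it is equivalent to $\mathcal M$ and otherwise returns a counterexample $\nu$. The algorithm then writes $\nu=rv$, where $r$ is the longest prefix of $\nu$ that is a row. It adds the non-empty suffixes of $v$ to $E$, completes the table, and submits the new conjecture.

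During such a run the members of $S$ stay pairwise inequivalent, because adding columns and applying the first operation both preserve this property. So $L_M^+$ never uses the second operation. We include it so that the proof covers all closed and consistent tables.

## 5 A Simpler Proof for Mealy Machine Inference

### 5.1 Motivation

The argument in Section 5.4 of [3] asserts that the row $r$ itself becomes separated from its representative in $S$. This can fail, as Section 5.6 shows, although the theorem is true. We therefore look at all rows together and let a shortest error select the right one.

### 5.2 Processing Counterexamples

**Lemma 1.** *Let $H$ be the conjecture of a closed and consistent table. If $r$ is a row and $rv$ is a counterexample for $H$, then a non-empty suffix of $v$ separates two equivalent rows.*

*Proof.* For a row $t$ and a string $w$, call $(t,w)$ an *error* if $\lambda_H([t],w)\ne T(t,w)$. For $s\in S$ and $i\in I$ we have

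$$\lambda_H([s],iw)=T(s,i)\cdot\lambda_H([si],w),\qquad T(s,iw)=T(s,i)\cdot T(si,w).$$

Therefore,

$$\text{if } s\in S \text{ and } (s,iw) \text{ is an error, then } (si,w) \text{ is an error.}\tag{$*$}$$

All proper prefixes of $r$ are in $S$, so $(*)$ carries the error $(\epsilon,rv)$, letter by letter, to the error $(r,v)$.

Among the errors $(t,w)$ in which $w$ is a suffix of $v$, choose one with $w$ shortest. Then $w\neq\epsilon$, since both outputs on $\epsilon$ are empty. By closedness, some $s\in S$ is equivalent to $t$. The pair $(s,w)$ is not an error, for otherwise $(*)$ would give a shorter one. Hence

$$T(s,w)=\lambda_H([s],w)=\lambda_H([t],w)\ne T(t,w).\qquad\square$$

### 5.3 Correctness

Let $H$ be the conjecture of a closed and consistent table $(S,E)$, and let $rv$ be a counterexample in which $r$ is a row. Adding the non-empty suffixes of $v$ keeps $E$ suffix-closed. By Section 4.2, completion then gives a closed and consistent table $(S',E')$, with $S'$ prefix-closed and $E'$ suffix-closed. Let $H'$ be its conjecture.

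*Agreement.* Take a row $t$ and a column $e$ of any closed and consistent table. The non-empty suffixes of $e$ are columns, so none of them separates equivalent rows. By Lemma 1, $te$ is not a counterexample for the conjecture of that table. The last $|e|$ outputs of that conjecture on $te$ are thus $T(t,e)$. In particular, $H'$ agrees with $(S',E')$.

*A new state.* By Lemma 1 applied to $(S,E)$, a non-empty suffix of $v$ separates two rows that were equivalent. This suffix is now a column, and no row or column has been removed. So there are more classes than before, that is, $H'$ has more states than $H$. $\square$

**Theorem 2.** *Let $H$ be the conjecture of a closed and consistent table $(S,E)$, and let $rv$ be a counterexample for $H$ with $r\in S\cup S\cdot I$. Add the non-empty suffixes of $v$ to $E$ and complete the table. The resulting closed and consistent table is prefix-closed and suffix-closed. Its conjecture agrees with it and has at least one more state than $H$.*

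This is Theorem 2 of [3], where $r$ is written $u\cdot i$. The proof requires neither that $r$ be the longest possible prefix nor that the members of $S$ be pairwise inequivalent.

### 5.4 Minimality

The first part of Theorem 1 has just been proved. The second is not needed for Theorem 2, but follows from the same lemma.

Let $N$ agree with a closed and consistent table and be inequivalent to its conjecture $H$. Take $N$ as the unknown machine. This changes no entry of the table, hence neither the classes nor $H$. Now $H$ has a counterexample, and Lemma 1 with $r=\epsilon$ gives two equivalent rows that lead to different states of $N$. Inequivalent rows also lead to different states of $N$. So $N$ has more states than the table has classes. $\square$

### 5.5 Complexity

Let $m$ bound the length of the counterexamples. Every conjecture has between $1$ and $n$ states. By Theorem 2, $L_M^+$ receives at most $n-1$ counterexamples, and so it stops with a conjecture equivalent to $\mathcal M$. Taking $\mathcal M$ minimal shows that this conjecture is minimal.

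The members of $S$ are pairwise inequivalent, so $|S|\le n$. Every non-empty row lies in $S\cdot I$, so there are at most $n|I|+1$ rows. Each counterexample adds at most $m$ columns to the initial $|I|$. With one output query per entry, the total is at most

$$(n|I|+1)\,\bigl(|I|+m(n-1)\bigr)=O(|I|^2n+|I|mn^2),$$

which is the bound of [3].

### 5.6 Example

Let $I=\{a,b\}$ and $O=\{x,y\}$, and let $\mathcal M$ have states $0,1,2$, with $0$ initial. The input $a$ leaves the state unchanged, and $b$ adds $1$ modulo $3$. The output is $y$ when $b$ is read in state $2$, and $x$ otherwise.

The initial table is Table 1 restricted to the columns $a$ and $b$. It is closed, and its conjecture has one state and always outputs $x$. The string $abbb$ is a counterexample, since $\mathcal M$ answers $xxxy$. Here $r=a$ and $v=bbb$.

**Table 1.** The table after adding the suffixes of $bbb$

| | row | $a$ | $b$ | $bb$ | $bbb$ |
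|---|---|---|---|---|---|
| $S$ | $\epsilon$ | $x$ | $x$ | $xx$ | $xxy$ |
| $S\cdot I$ | $a$ | $x$ | $x$ | $xx$ | $xxy$ |
| $S\cdot I$ | $b$ | $x$ | $x$ | $xy$ | $xyx$ |

The row $r=a$ and its representative $\epsilon$ lead to the same state of $\mathcal M$. No string separates them, so $r$ never enters $S$, contrary to the step of [3] mentioned in Section 5.1.

In our proof, $(*)$ carries the error $(\epsilon,abbb)$ to $(a,bbb)$. The error with the shortest suffix of $bbb$ is $(b,bb)$, and $bb$ indeed separates $b$ from $\epsilon$. Completion adds $b$ and then $bb$ to $S$, and the next conjecture is isomorphic to $\mathcal M$.

## 6 Comparison

Table 2 lists what each route establishes in order to reach both main claims of Theorem 2. The bookkeeping of Section 4.2 and the counting of classes are left out for all of them.

**Table 2.** Intermediate results used to prove Theorem 2

| Route | For agreement | In addition, for the new state |
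|---|---|---|
| Minimality [1, 2, 4] | reachability; induction on columns | construction of an isomorphism |
| Unchanged conjecture [5, 6, 7] | reachability; induction on columns | identification of the old and new conjectures |
| Decomposition [8, 9, 10] | reachability; induction on columns | a sequence of substituted strings and a position where the answer changes |
| This paper | Lemma 1 | nothing further |

The first three routes must also account for the discarded prefix $r$. For Mealy machines, this means checking that the outputs along $r$ are correct, or that the change of answer yields a suffix of $v$. In our proof this is part of the single rule $(*)$.

The known proofs are already elementary, and we do not claim to avoid induction: it is present in the repeated use of $(*)$ and in the choice of a shortest error. The saving is that both steps use the same one-transition calculation, and that one lemma serves for all conclusions. We need no reachability lemma, no auxiliary sequence of strings, and no comparison between the transitions of two conjectures.

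## 7 Conclusion and Perspectives

We have proved the theorem of Shahbaz and Groz, with its query bound, from one lemma about a shortest error. The proof avoids a step of the original argument that does not hold in general. It also gives the theorem of Angluin and Niese, which the original argument assumed.

A natural next step is to test whether this arrangement shortens machine-checked developments such as [4], and whether it carries over to learners for richer kinds of automata.
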